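\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Adversarial Examples at Every Input\\ of a Deep Random ReLU Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known guarantees for gradient attacks on random ReLU networks fix the input
before the weights are drawn. We show that depth allows these quantifiers to be
exchanged. With high probability, a gaussian network with input dimension $d$,
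large depth $\ell\lesssim\sqrt d$ and widths $\gtrsim\ell^8d$ has an adversarial
example at \emph{every} input $x$, at distance $O(\ell^{-1}\log\ell)\norm x$, and
one random step followed by one gradient step finds it. This is one end of a
bound for input sets of any dimension. The other end, a single input, recovers
the theorem of Bartlett, Bubeck and Cherapanamjeri (2021), with an absolute
constant in place of one exponential in the depth. We also determine how robust
the most robust input is: its relative distance to the decision boundary has
order $\log\ell/(\ell\log\log\ell)$ for large $\ell$, and is bounded below at
constant depth. Growing depth is therefore necessary for a guarantee at all
inputs.
\end{abstract}

\section{Introduction and Main Result}

Networks with random weights are a basic test case for explanations of
adversarial examples~\cite{Sze14}. Daniely and Schacham~\cite{DS20} showed that
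gradient methods find such examples in ReLU networks of rapidly decreasing
width, and Bubeck, Cherapanamjeri, Gidel and Tachet des Combes~\cite{BCGT21}
showed that one gradient step is enough for two layers. Bartlett, Bubeck and
Cherapanamjeri~\cite{BBC21} treated $\ell$ hidden layers. If the smallest and
largest layer sizes satisfy
$d_{\min}\ge(C\ell\log d_{\max})^{C\ell}\log(1/\delta)$, then at a fixed input
$x\in\R^d$, with probability $1-\delta$, a gradient step of length
$C^\ell\sqrt{\log(1/\delta)/d}\,\norm x$ changes the sign of the output.
Montanari and Wu~\cite{MW23} removed the upper bound on the widths and allowed
general activations, at fixed depth. There are also lower bounds on the size of
the perturbation~\cite{DKL21} and results for convolutional
networks~\cite{Dan25,DM26}.

In all of these results the input is independent of the weights. Like arguments
from isoperimetry~\cite{SHS19}, they show that \emph{most} inputs are
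vulnerable, and leave open whether the network has any robust inputs. Some
properties of deep random networks are known uniformly in the input, notably
Lipschitz constants~\cite{BGW21,DFG25} and stability of inversion~\cite{MP26},
but these do not give an upper bound on the distance to the decision boundary.
In this paper we prove a guarantee that holds simultaneously over a set of
inputs, which may be all of $\R^d\setminus\{0\}$. The attack adds a little noise
before taking its gradient step, a device introduced empirically by Tram\`er et
al.~\cite{Tra18}.

The network has $\ell$ hidden layers, of widths $d_1,\dots,d_\ell$. We write
$d_0=d$ and $m=\min_{1\le j\le\ell}d_j$. With $\sigma(z)=\max\{z,0\}$ applied
coordinatewise, let
\begin{equation}\label{eq:nn}\tag{NN}
h_0(x)=x,\qquad h_j(x)=\sigma(W_jh_{j-1}(x)),\qquad h=h_\ell,\qquad
f(x)=\ip a{h(x)},
\end{equation}
where $W_j\in\R^{d_j\times d_{j-1}}$ has $\mathcal N(0,2/d_j)$ entries, $a$ has
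$\mathcal N(0,1)$ entries, and all entries are independent. Other layerwise
variances, including those of~\cite{BBC21}, only multiply $f$ by a positive
constant. Gradients are computed by backpropagation with $\sigma'(0)=0$. Given
$\rho\ge0$ and $\tau>0$, the attack forms
\begin{equation}\label{eq:attack}\tag{ATTACK}
y=x+\rho\norm x\,g,\quad g\sim\mathcal N(0,I/d),\qquad\qquad
y^\pm=y\pm\tau\norm y\frac{\nabla f(y)}{\norm{\nabla f(y)}},
\end{equation}
and returns $y^-$ if $f(x)>0$ and $y^+$ otherwise.

A nonempty set $T\subseteq\Sp^{d-1}$ has \emph{dimension at most $k$} if, for
every $s\in(0,1]$, it contains an $s$-net of size at most $(3/s)^k$. Examples are
a set of at most $3^k$ points and the unit sphere of a $k$-dimensional subspace.

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2,c_1>0$ with the following property. Let
$\ell\ge1$, $\delta\in(0,1/2]$ and $1\le k\le d$, and let $T\subseteq\Sp^{d-1}$
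have dimension at most $k$. Put
\[
H=\frac{k\log(e\ell)}d,\qquad
r=\sqrt{\frac{\log(1/\delta)}d}+\frac{\sqrt H+H}\ell,
\]
and suppose that
\[
d\ge C_1\ell^2\log(1/\delta),\qquad
m\ge C_1\ell^8\bigl(k\log(ed/k)+\log(1/\delta)\bigr),\qquad r\le c_1 .
\]
Then there are $\rho,\tau$, depending only on $d,k,\ell,\delta$, such that the
following holds with probability at least $1-\delta$ over the weights. For
\emph{every} $x\ne0$ with $x/\norm x\in T$, with probability at least
$1-\delta e^{-c_1k}$ over $g$,
\[
f(y^-)<0<f(y^+)\qquad\text{and}\qquad\norm{y^\pm-x}\le C_2\,r\,\norm x .
\]
If $T$ is a single point and $k=1$, the condition $r\le c_1$ is automatic, one
may take $\rho=0$, and then also $|f(y^\pm)|\ge|f(x)|$.
\end{theorem}

The case of most interest is $T=\Sp^{d-1}$. It says that if $\ell\ge C$,
$d\ge C\ell^2\log(1/\delta)$ and $m\ge C\ell^8d$, then with probability
$1-\delta$ the attack succeeds \emph{at all inputs at once}, with
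\[
\norm{y^\pm-x}\le\frac{C\log\ell}\ell\,\norm x .
\]
This covers inputs chosen with full knowledge of the weights, such as the
maximizer of $f$ on the sphere. For a single point,
$r\le C\sqrt{\log(1/\delta)/d}$, and we recover \cite[Theorem~1.1]{BBC21}. Here
$C^\ell$ becomes an absolute constant, the width requirement is polynomial in
$\ell$, and there is no upper bound on the widths. In between, the single-input
bound continues to hold uniformly over any set of dimension
$k\lesssim\ell^2/\log(e\ell)$.

Theorem~\ref{thm:radius} is a converse. For wide networks it determines, up to
absolute constants, the largest distance to the decision boundary over a
subspace of any dimension. It shows that $r$ has the optimal order when $\delta$
is constant and $H=O(1)$, that it is always within a factor $O(\log\log\ell)$ of
optimal for such $\delta$ and large $\ell$, and that networks of constant depth do have
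robust inputs.

The obstacle to a uniform result is a mismatch of exponents. At a fixed input we
can bound the failure probability of a gradient step by $e^{-cd}$, whereas a
$1/\ell$-net of the sphere has $e^{\Theta(d\log\ell)}$ points. Depth closes this
gap. On the sphere, $f$ is a random constant plus a field of typical size
$1/\ell$. This field has gradient of order $\sqrt d$ and is nearly linear over
distances $c/\ell$, and its values and increments at distance $N/\ell$ have
correlation $O(1/N)$. We deduce that $N$ points with this separation \emph{all}
fail with probability at most $e^{-cdN}$. Independent random starts with
$\rho\asymp N/\ell$ are so separated, so this bounds a high moment of the
attack's failure probability, and $N\asymp\log\ell$ pays for the net. The use of
many nearly orthogonal replicas to obtain concentration uniformly over centers
comes from Subag's work on spherical spin glasses~\cite{Sub18}. For sets of small
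dimension, where the layers may be much narrower than the input, we use a
quantitative form of the gaussian conditioning argument of~\cite{MW23}.

Several questions remain. We have not optimized the power $\ell^8$, and we do not
know whether every input is vulnerable when the widths are comparable to $d$. We
also do not know whether an efficient attack can remove the factor
$\log\log\ell$. Finally, the proof uses the decay of correlations specific to the
ReLU, so it does not cover the general activations of~\cite{MW23}.

\section{Proof of Main Theorem}\label{sec:proof}

Subsection~\ref{ss:fixed} collects estimates at fixed inputs.
Subsection~\ref{ss:decomp} removes the constant part of $f$ and gives a
sufficient condition for a gradient step to succeed. Subsection~\ref{ss:replica}
shows that this condition rarely fails at many separated points, and
Subsection~\ref{ss:uniform} completes the proof. The standard inequalities we use
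are stated in Appendix~\ref{app:misc}.

Throughout, $c,C>0$ are absolute constants that may change from line to line, and
$O(\cdot)$ and $\asymp$ hide absolute constants. We write $\lambda=\log(e\ell)$,
$\hat x=x/\norm x$, $\B(x,s)$ for a closed ball, and
$\norm X_{L^p}=(\E\norm X^p)^{1/p}$. Note that $\norm{\hat y-x}\le2\norm{y-x}$
when $\norm x=1$. Let $J_y=D_\ell W_\ell\cdots D_1W_1$, where $D_j$ is the
diagonal indicator of the positive coordinates of $W_jh_{j-1}(y)$, so that
$\nabla f(y)=J_y^\top a$.

\subsection{Concentration at Fixed Inputs}\label{ss:fixed}

For unit vectors $u,v$ and a standard gaussian vector $w$, Cho and
Saul~\cite{CS09} computed
\[
2\,\E\,\sigma(\ip wu)\sigma(\ip wv)=\kappa(\ip uv),\qquad
\kappa(q)=\frac{\sqrt{1-q^2}+(\pi-\arccos q)q}\pi .
\]
We have $\kappa'(q)=1-\arccos(q)/\pi\in[0,1]$. Let $\kappa_\ell$ be the
$\ell$-fold iterate of $\kappa$, and let
$\Gamma(q)=\kappa_\ell(q)-\kappa_\ell(-1)$. The three lemmas below are proved in
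Appendix~\ref{app:deferred}. The first rests on a well-studied recursion for the
angle between two inputs~\cite{HDR19,BGW21}.

\begin{lemma}\label{lem:kernel}
Let $x,y$ be unit vectors, $q=\ip xy$ and $s=\norm{x-y}$.
\begin{enumerate}
\item[(i)] $1-\kappa_\ell(q)\asymp\min\{s,1/\ell\}^2$.
\item[(ii)] $0\le\ell^2\Gamma(q)\le C/(1+\ell s)$, and
$\ell^2\Gamma(q)\ge c/(1+\ell s)$ if $s\le1/4$.
\item[(iii)] If $0\le q<1$, then $\Gamma'(q)$ and $(1-q^2)\Gamma''(q)$ lie in
$[0,C(1+\ell s)^{-3}]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $2\le t\le cm/\ell^2$ and $\eps=\sqrt{t/m}$.
\begin{enumerate}
\item[(i)] For all $x,y$, we have $\norm{h(x)-h(y)}_{L^t}\le2\norm{x-y}$ and
$\norm{f(x)-f(y)}_{L^t}\le2\sqrt t\,\norm{x-y}$.
\item[(ii)] For fixed unit $x,y$, with probability at least $1-C\ell e^{-t}$,
\[ |\ip{h(x)}{h(y)}-\kappa_\ell(\ip xy)|\le C\ell\eps. \]
\item[(iii)] For fixed unit $y,v$ and $0<s\le1/8$, with probability at least
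$1-C\ell e^{-t}$,
\[
\bigl|\norm{J_yv}-1\bigr|\le C\ell\eps,\qquad
\norm{h(y+sv)-h(y)-sJ_yv}^2\le C\ell(s+\eps)s^2 .
\]
\end{enumerate}
\end{lemma}

In part (iii) the direction $v$ is independent of the weights. The next lemma
treats the gradient direction, and allows $m$ to be much smaller than $d$.

\begin{lemma}\label{lem:step}
Suppose that $C\ell\le t\le cd$, $0<\tau\le c/\ell$ and
$m\ge C\ell^4(t+d\tau^2)$. For a fixed unit vector $y$, with probability at least
$1-e^{-t}$, we have $\nabla f(y)\ne0$ and
$\pm(f(y^\pm)-f(y))\ge\tau\sqrt d/4$ for both signs.
\end{lemma}

\subsection{A Decomposition of the Output}\label{ss:decomp}

In this subsection and the next we assume
\begin{equation}\label{eq:wide}\tag{WIDE}
\ell\ge\ell_0,\qquad d\ge\ell^2,\qquad m\ge\ell^7d,
\end{equation}
where $\ell_0$ is a sufficiently large absolute constant. We use
Lemma~\ref{lem:conc} with $t=t_0:=d\log^3\ell$, for which
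$\ell\eps\le\ell^{-2.4}$. Let $\mu$ be the average of $h$ over $\Sp^{d-1}$, and
define
\[
\psi(x)=h(x)-\norm x\mu,\qquad G(x)=\ip a{\psi(x)},\qquad Z=\ip a\mu .
\]
Then $f(x)=Z\norm x+G(x)$. For unit $y$ we have
$\nabla G(y)=\nabla f(y)-Zy=\tilde J_y^\top a$, where
$\tilde J_y=J_y-\mu y^\top$.

\begin{lemma}\label{lem:global}
There is an event $\mathcal E$, determined by $W_1,\dots,W_\ell$ and of
probability at least $1-e^{-t_0/2}$, on which $\norm\mu\le2$ and, for all nonzero
$x,y\in\B(0,2)$,
\begin{align}
\ip{\psi(x)}{\psi(y)}&=\norm x\norm y\,\Gamma(\ip{\hat x}{\hat y})
  +O(\ell^{-2.4}),\label{eq:cov}\\
\norm{\psi(x)-\psi(y)}&\le C\sqrt{s\norm{x-y}}
  \qquad\text{whenever }s\ge\max\{\norm{x-y},\ell^{-3}\}.\label{eq:holder}
\end{align}
\end{lemma}

\begin{proof}
For each $i\ge0$, apply Lemma~\ref{lem:chain} to $h$ on $\B(0,2)$, with $p=t_0$
and scale $2^{2-i}$. By Lemma~\ref{lem:conc}(i) and the volume bound on nets, we
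may take $A=2$ and $B=2^{(i+1)d/p}$. By Markov's inequality, the modulus of
continuity at this scale exceeds $eB$ times its $L^p$ bound with probability at
most $e^{-p}2^{-(i+1)d}$. Summing over $i$, with probability at least
$1-e^{-t_0}$,
\[
\norm{h(x)-h(y)}\le C\norm{x-y}^{1-\beta}\quad\text{on }\B(0,2),
\qquad\beta=3/\log^3\ell .
\]
Since $\beta\le1/2$ and $\ell^{3\beta}\le C$, this gives \eqref{eq:holder} with
$h$ in place of $\psi$.

Next apply Lemma~\ref{lem:conc}(ii) to the at most $(3\ell^3)^{2d}$ pairs from an
$\ell^{-3}$-net of the sphere. By the continuity estimate just proved, and
because $\kappa_\ell$ is $1$-Lipschitz,
$\ip{h(x)}{h(y)}=\kappa_\ell(\ip xy)+O(\ell^{-2.4})$ for all unit $x,y$. In
particular $\norm\mu\le2$, which gives \eqref{eq:holder}. For $u$ uniform on the
sphere, Lemma~\ref{lem:kernel}(ii) gives
$\E\,\Gamma(\ip xu)\le C\ell^{-3}\,\E\norm{x-u}^{-1}\le C\ell^{-3}$. Hence
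$\ip{h(x)}\mu$ and $\norm\mu^2$ both equal $\kappa_\ell(-1)+O(\ell^{-2.4})$. This
proves \eqref{eq:cov} on the sphere, and homogeneity extends it to the ball.
\end{proof}

Set $\tau=c_0/\ell$, where the absolute constant $c_0\le1/8$ is chosen in the
proof of Lemma~\ref{lem:replica}, before $\ell_0$. Call a unit vector $y$
\emph{regular} if
\begin{gather}
|G(y)|\le\tau\sqrt d/16,\tag{R1}\\
\norm{\nabla G(y)}\ge\sqrt d/2,\tag{R2}\\
|G(y+\tau v)-G(y)-\tau\ip{\nabla G(y)}v|\le\tau\sqrt d/16
\quad\text{for all unit }v.\tag{R3}
\end{gather}

\begin{lemma}\label{lem:regular}
If $y$ is regular and $|Z|\le\tau\sqrt d/32$, then $\nabla f(y)\neq0$ and
$\pm f(y^\pm)\ge\tau\sqrt d/4$.
\end{lemma}

\begin{proof}
We have $\norm{\nabla f(y)-\nabla G(y)}=|Z|$. So $\nabla f(y)\ne0$, and its
direction $v$ satisfies $\ip{\nabla G(y)}v\ge\sqrt d/2-2|Z|\ge7\sqrt d/16$. By
(R1) and (R3), $\pm G(y\pm\tau v)\ge5\tau\sqrt d/16$. Finally,
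$|f(y^\pm)-G(y^\pm)|\le2|Z|\le\tau\sqrt d/16$.
\end{proof}

\subsection{Separated Inputs Rarely Fail Together}\label{ss:replica}

For a compact set $A$, write $X(A)=\max_{u\in A}\ip au$ and $w(A)=\E_aX(A)$.

\begin{lemma}\label{lem:sum}
Let $A_1,\dots,A_N$ be fixed compact sets. Suppose that $\norm u^2\le L$ for
$u\in A_i$, and that $\ip u{u'}\le L/N$ for $u\in A_i$, $u'\in A_j$, $i\ne j$.
Then for every $I\subseteq[N]$ and $z>0$,
\[
\P\Bigl\{\Bigl|\sum_{i\in I}\bigl(X(A_i)-w(A_i)\bigr)\Bigr|\ge z\Bigr\}
\le2e^{-z^2/(4LN)} .
\]
\end{lemma}

\begin{proof}
We have $\sum_{i\in I}X(A_i)=X(\sum_{i\in I}A_i)$, and every vector in this
Minkowski sum has squared norm at most $2LN$. So the sum is a
$\sqrt{2LN}$-Lipschitz function of $a$, and gaussian concentration applies.
\end{proof}

The next lemma is the main step of the proof. Its exponent is proportional to the
number of points.

\begin{lemma}\label{lem:replica}
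Assume \eqref{eq:wide}. Let $1\le N\le\log^2\ell$, and let $y_1,\dots,y_N$ be
fixed unit vectors with $N/\ell\le\norm{y_i-y_j}\le1/2$ for $i\ne j$. Then
\[
\P\{\text{none of }y_1,\dots,y_N\text{ is regular}\}\le e^{-cdN}.
\]
\end{lemma}

\begin{proof}
Let $\tau'=\ell^{-1.1}\le\tau$, $\tilde J_i=\tilde J_{y_i}$, and
$Q_i(s,v)=(\psi(y_i+sv)-\psi(y_i))/s$. Below, $s,s'\in\{\tau,\tau'\}$, and $v,v'$
are unit vectors.

\emph{Linearization.} On $\mathcal E$, inequality \eqref{eq:holder} gives
\begin{equation}\label{eq:Qholder}
\norm{Q_i(s,v)-Q_i(s,v')}\le C\norm{v-v'}^{1/2}.
\end{equation}
Apply Lemma~\ref{lem:conc}(iii) for each $y_i$, both values of $s$, and each $v$
in a $1/\ell$-net of the sphere. The first estimate there extends to all $v$ by
linearity, and the second by \eqref{eq:Qholder}. Replacing $h$ and $J_{y_i}$ by
$\psi$ and $\tilde J_i$ changes the difference quotient's error by $O(s)$, since
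$\norm{y_i+sv}=1+s\ip{y_i}v+O(s^2)$. So outside an event of probability
$2e^{-t_0/2}\le e^{-dN}$, the event $\mathcal E$ holds and, for all $i,s,v$,
\begin{equation}\label{eq:lin}
0.9\le\norm{J_{y_i}v}\le1.1,\qquad
\norm{Q_i(s,v)-\tilde J_iv}\le C\sqrt{\ell s}.
\end{equation}
Condition on such $W_1,\dots,W_\ell$, and define
\[
A_i^1=\{\pm\psi(y_i)/\tau\},\qquad
A_i^2=\{\tilde J_iv:\norm v=1\},\qquad
A_i^3=\{\pm(Q_i(\tau,v)-\tilde J_iv):\norm v=1\}.
\]
The point $y_i$ is regular exactly when $X(A_i^1)\le\sqrt d/16$,
$X(A_i^2)\ge\sqrt d/2$ and $X(A_i^3)\le\sqrt d/16$.

\emph{Expectations.} By \eqref{eq:lin}, $A_i^3$ has radius at most $C\sqrt{c_0}$.
By \eqref{eq:Qholder} and $\norm{\tilde J_i}\le4$, it is covered by $(C/z)^{2d}$
balls of radius $z\le 1$. These constants do not depend on $c_0$. Dudley's
inequality therefore gives
\[
w(A_i^3)\le C\int_0^{C\sqrt{c_0}}\sqrt{d\log(C/z)}\,dz\le\sqrt d/32
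\]
for a small enough $c_0$, which we now fix. By \eqref{eq:cov} and
Lemma~\ref{lem:kernel}(ii), $w(A_i^1)\le C\le\sqrt d/32$. Since
$\tilde J_i=J_{y_i}$ on $y_i^\perp$, we also have
$w(A_i^2)\ge0.9\sqrt{d-2}\ge3\sqrt d/4$.

\emph{Correlations.} Let
$\mathcal K(x,y)=\norm x\norm y\,\Gamma(q)$ with $q=\ip{\hat x}{\hat y}$, and let
$P_x$ be the projection onto $x^\perp$. The matrix of mixed derivatives is
\[
\partial_x\partial_y\mathcal K
=\hat x\bigl(\Gamma\hat y+\Gamma'P_y\hat x\bigr)^\top+\Gamma'P_x
+\Gamma''\,(P_x\hat y)(P_y\hat x)^\top .
\]
For $i\ne j$, $x\in\B(y_i,\tau)$ and $y\in\B(y_j,\tau)$, we have
$N/(2\ell)\le\norm{\hat x-\hat y}\le1$. By Lemma~\ref{lem:kernel}, the norm of
this matrix is then at most $\Gamma+2\Gamma'+(1-q^2)\Gamma''\le C/N$. Integrating
over two segments and using \eqref{eq:cov},
\[
|\ip{Q_i(s,v)}{Q_j(s',v')}|\le\frac CN+\frac{C\ell^{-2.4}}{ss'}
\le\frac CN+C\ell^{-0.2}\le\frac{C}N .
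\]
By \eqref{eq:lin}, $\tilde J_iv$ is within $C\ell^{-0.05}\le1/N$ of
$Q_i(\tau',v)$, and all these vectors have norm $O(1)$. Hence the families
$(A_i^2)_i$ and $(A_i^3)_i$ satisfy the hypothesis of Lemma~\ref{lem:sum} with
$L=O(1)$. So does $(A_i^1)_i$, directly by \eqref{eq:cov} and
Lemma~\ref{lem:kernel}(ii).

\emph{Conclusion.} If no $y_i$ is regular, then one of the three conditions fails
for all $i$ in some set $I$ with $|I|\ge N/3$. The corresponding sum over $I$
differs from its mean by at least $N\sqrt d/96$. By Lemma~\ref{lem:sum} and a
union bound over $I$ and the three conditions, this has probability at most
$6\cdot2^Ne^{-cdN}$. The lemma follows because $d\ge\ell_0^2$.
\end{proof}

\subsection{Proving the Uniform Guarantee}\label{ss:uniform}

Call $y\ne0$ \emph{good} if $\nabla f(y)\ne0$ and $f(y^-)<0<f(y^+)$. This
property depends only on $\hat y$. For unit $x$, let
$\Phi(x)=\P_g\{x+\rho g\text{ is not good}\}$, which is a function of the
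weights. Although the gradient is discontinuous, the noise makes $\Phi$ stable,
as in randomized smoothing~\cite{CRK19}. Indeed, the density of
$\mathcal N(x,\rho^2I/d)$ with respect to $\mathcal N(x_0,\rho^2I/d)$ has second
moment $\exp(d\norm{x-x_0}^2/\rho^2)$, so by Cauchy--Schwarz,
\begin{equation}\label{eq:smooth}
\Phi(x)\le\sqrt{\Phi(x_0)}\,\exp\Bigl(\frac{d\norm{x-x_0}^2}{2\rho^2}\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By homogeneity we may assume $x\in T$. It suffices to find $\rho,\tau\le Cr$ such
that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\sup_{x\in T}\Phi(x)\le\delta e^{-ck}/2 .
\end{equation}
Indeed, $\P\{\norm g>2\}\le e^{-d/2}\le\delta e^{-k/4}/2$, and $\norm g\le2$
implies $\norm{y^\pm-x}\le2\rho+2\tau$. Put
\[
t=C_*\bigl(k\log(3\ell d/k)+\log(1/\delta)+\ell\bigr),
\]
with $C_*$ a large absolute constant. We distinguish two cases, using a small
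absolute constant $c_*$. The constant $c_1$ is chosen after those appearing in the
two cases, and $C_1$ after $c_1$. Note that
\begin{equation}\label{eq:logs}
\log(3\ell d/k)\le2\ell\log(ed/k),
\end{equation}
so $m/(\ell^7t)$ is as large as we wish when $C_1$ is large.

\paragraph{Case 1: $t\le c_*d$.} We first show that the event
\[
\mathcal V=\Bigl\{\sup_{x\in T}|f(x)|\le Cr\sqrt d\Bigr\}
\]
has probability at least $1-\delta/2$. Let
$p=4(k\lambda+\log(1/\delta)+1)\le t$. Take a $1/\ell$-net of $T$ with at most
$(3\ell)^k\le e^{2k\lambda}$ points, and fix a point $x_*$ in it. By
Lemmas~\ref{lem:kernel}(i) and~\ref{lem:conc}(ii), with probability at least
$1-\delta/8$ we have $\norm{h(x_*)}\le2$ and $\norm{h(x)-h(x_*)}\le C/\ell$ for
every net point $x$. Gaussian tail bounds in $a$ then give
$|f(x)|\le C\sqrt{\log(1/\delta)}+C\sqrt p/\ell$ on the net, except with
probability $\delta/8$. By Lemma~\ref{lem:conc}(i), Lemma~\ref{lem:chain} applies
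to $f$ on $T$ with $s=1/\ell$, $A=2\sqrt p$ and $B=2$. With Markov's inequality,
it shows that passing from the net to $T$ adds at most $C\sqrt p/\ell$, except
with probability $e^{-p}\le\delta/8$. This proves the claim.

Take $\rho=r$ and $\tau=Mr$, with $M$ an absolute constant. Fix $x_0\in T$ and
$y\in\B(x_0,2\rho)$. By Lemma~\ref{lem:conc}(i),
$|f(y)-f(x_0)|\le C\rho\sqrt t\le Cr\sqrt d$ except with probability $e^{-t}$. On
$\mathcal V$ this gives $|f(\hat y)|\le\tau\sqrt d/8$, for an $M$ that does not
depend on $c_*$. Since $H\le t/d\le c_*$, we have
$\ell r\le C_1^{-1/2}+2\sqrt{c_*}$ and $dr^2\le Ct$. So Lemma~\ref{lem:step}
applies at $\hat y$ when $c_*$ is small and $C_1$ is large, and
\[
\P\{\mathcal V\text{ holds and }y\text{ is not good}\}\le2e^{-t}.
\]
Integrating over $y=x_0+\rho g$ gives
$\E[\one_{\mathcal V}\Phi(x_0)]\le2e^{-t}+e^{-d/2}\le3e^{-t}$.

Now take a net of $T$ at scale $k/(\ell d)$, with at most
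$(3\ell d/k)^k\le e^{t/4}$ points. By Markov's inequality,
$\Phi\le e^{-t/2}$ on this net with probability at least
$1-\delta/2-3e^{-t/4}\ge1-\delta$. Since $\rho\ge\sqrt{k/d}/\ell$,
inequality \eqref{eq:smooth} yields $\sup_T\Phi\le e^{-t/4+k/2}$, which proves
\eqref{eq:goal}.

If $T=\{x\}$ and $k=1$, the hypothesis on $d$ gives $r\le c_1$ and places us in
this case. Take $y=x$. On $\mathcal V$ and the event of Lemma~\ref{lem:step}, we
have $\pm f(y^\pm)\ge\tau\sqrt d/8\ge|f(x)|$. This is the last assertion of the
theorem.

\paragraph{Case 2: $t>c_*d$.} The hypothesis on $d$ now forces
$k\log(3\ell d/k)\ge cd$. Since $(k/d)\log(3\ell d/k)\le2H+2\sqrt H$, we get
$H\ge c'$ for an absolute constant $c'>0$. Thus $r\le c_1$ gives
$\ell\ge c'/c_1$, which is as large as we wish. By \eqref{eq:logs} we also have
$m\ge\ell^7d$, so \eqref{eq:wide} holds. For a large absolute constant $K$, take
\[
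N=\lceil KH\rceil,\qquad\rho=4N/\ell,\qquad\tau=c_0/\ell .
\]
Then $\rho,\tau\le Cr$. For small $c_1$ we have $\rho\le1/16$, and
$N\le\log^2\ell$ because $H\le\lambda$.

Fix $x_0\in T$, and let $\Psi(x_0)$ be the probability over $g$ that the
direction of $x_0+\rho g$ is not regular. Draw $y_i=x_0+\rho g_i$ independently
for $i=1,\dots,2N$. Accept $y_i$ if $\norm{g_i}\le2$ and $\hat y_i$ is at
distance at least $N/\ell$ from every previously accepted direction. If
$\norm{g_i}\le2$ and $\norm{\hat y_i-u}<N/\ell=\rho/4$ for a unit vector $u$,
then $\norm{P_uy_i}\le\rho/2$. For fixed $u$, Anderson's inequality bounds the
probability of this by $\P\{\norm{P_ug}\le1/2\}\le e^{-cd}$. So each point is
rejected with conditional probability at most $e^{-d/2}+2Ne^{-cd}\le e^{-cd/2}$,
and fewer than $N$ points are accepted with probability at most
$4^Ne^{-cdN/2}$.

The accepted directions lie within $4\rho\le1/4$ of $x_0$ and are independent of
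the weights. Applying Lemma~\ref{lem:replica} to the first $N$ of them, we obtain
\[
\E\,\Psi(x_0)^{2N}
=\P\{\text{none of }\hat y_1,\dots,\hat y_{2N}\text{ is regular}\}
\le e^{-c_2dN},
\]
where $c_2$ does not depend on $K$. By Markov's inequality,
$\P\{\Psi(x_0)>e^{-c_2d/4}\}\le e^{-c_2dN/2}$.

Take a $1/\ell$-net of $T$ with at most $(3\ell)^k\le e^{2Hd}$ points. For
$K\ge8/c_2$, a union bound shows that $\Psi\le e^{-c_2d/4}$ on the net, except
with probability $e^{-c_2dN/4}\le\delta/2$. On $\mathcal E$, the variable $Z$ is
conditionally gaussian with variance at most $4$. Since
$d\ge C_1\ell^2\log(1/\delta)$, we have $|Z|\le\tau\sqrt d/32$ except with
probability $\delta/2$, and then $\Phi\le\Psi$ by Lemma~\ref{lem:regular}. Finally
\eqref{eq:smooth} gives
\[
\sup_T\Phi\le\exp\Bigl(-\frac{c_2d}8+\frac d{32N^2}\Bigr)\le e^{-c_2d/16},
\]
because $N\ge Kc'$ is large. As $d\ge k$ and $d\ge C_1\log(1/\delta)$, this
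proves \eqref{eq:goal}.
\end{proof}

\section{The Impact of Depth on the Most Robust Input}

Theorem~\ref{thm:main} gives a small perturbation at all inputs only when the
depth is large. We now show that this is a property of the network and not of
the attack. For an input $x$ with $f(x)\ne0$ and a subspace $V$, define
\[
\rad(x)=\inf\Bigl\{\frac{\norm{x'-x}}{\norm x}:f(x')f(x)<0\Bigr\},\qquad
\rad(V)=\sup_{x\in V,\ f(x)\ne0}\rad(x).
\]
The point $x'$ is not required to lie in $V$.

\begin{theorem}\label{thm:radius}
There are absolute constants $C_3,c,C>0$ with the following property. Let
$\ell\ge1$, $d\ge C_3\ell^2$ and $m\ge C_3\ell^8d$. Let $V\subseteq\R^d$ be a
fixed subspace of dimension $k\ge1$, and put $H=k\log(e\ell)/d$. With probability
at least $0.9$,
\[
c\,r_*\le\rad(V)\le C\,r_*,\qquad\text{where}\quad
r_*=\frac1{\sqrt d}+\frac1\ell\Bigl(\sqrt H+\frac H{\log(2+H)}\Bigr).
\]
In particular, $\rad(\R^d)\asymp\log\ell/(\ell\log\log\ell)$ for $\ell\ge3$, and
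$\rad(\R^d)\asymp1$ for bounded $\ell$.
\end{theorem}

The iterated logarithm comes from balancing two effects. On a cap of radius
$n/\ell$, a fraction of order $1/n$ of the variance of $G$ is common to all
points. Choosing the best of $e^{\Theta(dH)}$ caps makes this common part as
large as $\sqrt{dH/n}/\ell$. Within a cap, on the other hand, $G$ oscillates by
$\sqrt{d\log n}/\ell$. The two are comparable when $n\log n\asymp H$.
Appendix~\ref{app:radius} makes this precise, using Lemma~\ref{lem:sum} for the
upper bound and Gordon's inequality for the lower bound.

\appendix

\section{Deferred Proofs from Section~\ref{sec:proof}}\label{app:deferred}

\subsection{Proof of Lemma~\ref{lem:kernel}}

By continuity we may assume $q<1$. Let $\theta=\theta_0=\arccos q\asymp s$, and
define $\theta_j$ by
\[
\cos\theta_{j+1}=\kappa(\cos\theta_j)
=\cos\theta_j+\frac{\sin\theta_j-\theta_j\cos\theta_j}\pi .
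\]
Then $0<\theta_{j+1}<\theta_j$ and $\theta_1\le\pi/2$, and Taylor expansion gives
$\theta_{j+1}=\theta_j-\theta_j^2/(3\pi)+O(\theta_j^3)$. Thus
$1/\theta_{j+1}-1/\theta_j$ extends to a positive continuous function of
$\theta_j\in[0,\pi]$. It follows that $\theta_j\asymp\theta/(1+j\theta)$. This
proves (i), and shows that $\sum_j\theta_j^2\le C$.

For $j\ge1$, the same expansion gives
$\log(1-\theta_j/\pi)=3\log(\theta_{j+1}/\theta_j)+O(\theta_j^2)$. By the chain
rule,
\begin{equation}\label{eq:gprime}
\Gamma'(\cos\theta)=\prod_{j=0}^{\ell-1}\Bigl(1-\frac{\theta_j}\pi\Bigr)
\asymp\Bigl(1-\frac\theta\pi\Bigr)\Bigl(\frac{\theta_\ell}{\theta_1}\Bigr)^3
\asymp\frac{1-\theta/\pi}{(1+\ell\theta)^3}.
\end{equation}
Now $\Gamma(q)=\int_\theta^\pi\Gamma'(\cos u)\sin u\,du$. The integrand is at
most $C\ell^{-1}(1+\ell u)^{-2}$, which gives the upper bound in (ii). If
$s\le1/4$ then $\theta\le1/2$, and restricting the integral to
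$[\theta+1/(4\ell),\,2\theta+1/(2\ell)]$ gives the lower bound.

Since $\kappa(0)=1/\pi$ and $\kappa'(q)=1/2+\arcsin(q)/\pi$, the Taylor
coefficients of $\kappa$, and hence of $\kappa_\ell$, are nonnegative. So
$\Gamma''$ is nonnegative and increasing on $[0,1)$. With $q'=\cos(\theta/2)$ we
get $(q'-q)\Gamma''(q)\le\Gamma'(q')$, and $q'-q\ge(1-q)/2\ge(1-q^2)/4$. Part
(iii) now follows from \eqref{eq:gprime}. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

In each part we condition on the first $j-1$ layers, and write a row of $W_j$ as
$\sqrt{2/d_j}\,w$ with $w$ standard gaussian.

(i) The ratio $U=\norm{h_j(x)-h_j(y)}^2/\norm{h_{j-1}(x)-h_{j-1}(y)}^2$, taken to
be $0$ if the denominator vanishes, is an average of $d_j$ independent
nonnegative variables, each at most twice a squared standard gaussian. Their mean
is at most $1$, by the symmetry of $w$ and the inequality
$(\sigma(z)-\sigma(z'))^2+(\sigma(-z)-\sigma(-z'))^2\le(z-z')^2$. Hence
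$\E U^{t/2}\le\E e^{t(U-1)/2}\le e^{Ct^2/m}$. The product over the layers is at
most $e^{C\ell t^2/m}\le2^t$. The bound for $f$ follows by integrating over $a$.

(ii) By Bernstein's inequality, except with probability $Ce^{-t}$, layer $j$
multiplies both norms by $1+O(\eps)$ and changes the cosine $q$ between the two
vectors to $\kappa(q)+O(\eps)$. Since $\kappa$ is $1$-Lipschitz and $\ell\eps$ is
small, the errors accumulate to $O(\ell\eps)$.

(iii) Let $u_j=h_j(y)$, $\Delta_j=h_j(y+sv)-u_j$,
$p_j=D_jW_j\cdots D_1W_1v$ and $R_j=\Delta_j-sp_j$. By symmetry,
$2\,\E\,\one\{\ip wu>0\}\ip wp^2=\norm p^2$ for all $p$ and all $u\ne0$. So by
Bernstein's inequality, except with probability $Ce^{-t}$, layer $j$ multiplies
$\norm{u_{j-1}}$ and $\norm{p_{j-1}}$ by $1+O(\eps)$, and $\norm{\Delta_{j-1}}$
by at most $1+C\eps$. This proves the first assertion. It also lets us assume
inductively that $\norm{u_{j-1}}\ge1/2$, $\norm{\Delta_{j-1}}\le2s$ and
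$\norm{R_{j-1}}\le4s$.

A coordinate of $R_j$ equals $\sqrt{2/d_j}$ times
\[
\one\{\ip w{u_{j-1}}>0\}\ip w{R_{j-1}}+e,
\]
where $|e|\le|\ip w{\Delta_{j-1}}|$, and $e=0$ unless $\ip w{u_{j-1}}$ and
$\ip w{u_{j-1}+\Delta_{j-1}}$ have different signs. Choose coordinates by
applying Gram--Schmidt to $u_{j-1},\Delta_{j-1},R_{j-1}$. Different signs force
$|w_1|\le8s|w_2|$, and
\[
\E\,(w_1^2+w_2^2+w_3^2)\one\{|w_1|\le8s|w_2|\}\le Cs .
\]
So the conditional mean of $\norm{R_j}^2$ is at most $\norm{R_{j-1}}^2+Cs^3$.
Moreover, $\norm{R_j}^2$ is an average of variables bounded by
$Cs^2(w_1^2+w_2^2+w_3^2)$. By Bernstein's inequality,
$\norm{R_j}^2\le\norm{R_{j-1}}^2+C(s+\eps)s^2$ except with probability
$2e^{-t}$. Summing over $j$, with $R_0=0$, completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

It suffices to treat one sign with failure probability $C\ell e^{-t}$, since we
may then double $t$. Put
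\[
s=\tau\sqrt d,\qquad\eps=\sqrt{t/m},\qquad n_j=\sqrt{2/d_j},\qquad
\theta=M(\tau+\ell s/\sqrt m).
\]
Here $M$ is a large absolute constant, on which the unnamed constants below do
not depend. We choose the constants in the hypothesis after $M$. Then
$\ell\theta$ and $\ell\eps$ are as small as we wish, and
\begin{equation}\label{eq:thetat}
\theta\sqrt t=Ms\bigl(\sqrt{t/d}+\ell\eps\bigr)\le s .
\end{equation}

\paragraph{Conditioning.} Let $u_j=h_j(y)$, $z_j=W_ju_{j-1}$ and
$\Delta_j=h_j(y^\pm)-u_j$. Define the backward vectors by $v_\ell=a$,
$b_j=D_jv_j$ and $v_{j-1}=W_j^\top b_j$. Then $v_0=\nabla f(y)$, and
$\ip{v_j}{u_j}=f(y)$ for all $j$. Let $P_j$ and $Q_j$ be the projections onto
$u_j^\perp$ and $b_j^\perp$.

Following~\cite{MW23}, we expose the weights in three passes. The first reveals
$z_1,\dots,z_\ell$. The second reveals $v_\ell,\dots,v_0$. The third reveals
$W_jP_{j-1}\Delta_{j-1}$ for $j=1,\dots,\ell$. In each step $W_j$ or $W_j^\top$
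is applied to a vector that is already known. So after the first pass
$W_jP_{j-1}$, and after the second pass $Q_jW_jP_{j-1}$, is conditionally
distributed as the same projection of a fresh gaussian matrix. On an enlarged
probability space there are therefore mutually independent standard gaussian
vectors $\zeta_j,\gamma_j,\xi_j\in\R^{d_j}$ with $v_\ell=\gamma_\ell$ and
\begin{align}
z_j&=n_j\norm{u_{j-1}}\zeta_j,\notag\\
v_{j-1}&=f(y)\frac{u_{j-1}}{\norm{u_{j-1}}^2}
  +n_j\norm{b_j}P_{j-1}\gamma_{j-1},\label{eq:back}\\
W_jP_{j-1}\Delta_{j-1}&=\ip{v_{j-1}}{P_{j-1}\Delta_{j-1}}\frac{b_j}{\norm{b_j}^2}
  +n_j\norm{P_{j-1}\Delta_{j-1}}Q_j\xi_j .\label{eq:third}
\end{align}
The denominators are nonzero on the event that we define next.

\paragraph{A favorable event.} Note that $D_j$ indicates the positive coordinates
of $\zeta_j$. Let $\tilde\xi_{ji}=-\sign(\zeta_{ji})\xi_{ji}$, and define
\begin{gather*}
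I_j=\{i:|\zeta_{ji}|\le2\theta(|\gamma_{ji}|+|\xi_{ji}|)\},\\
Y_j(q)=n_j\sum_i\gamma_{ji}\tilde\xi_{ji}\one\{|\zeta_{ji}|<q\tilde\xi_{ji}\},
\qquad Y_j^*=\sup_{0\le q\le2\theta}|Y_j(q)| .
\end{gather*}
With $\eta=C(\theta+\eps)$, the following hold for all $j\in[\ell]$, except with
probability $C\ell e^{-t}$.
\begin{enumerate}
\item[(a)] The Gram matrix of $n_jD_j\zeta_j$, $n_jD_j\gamma_j$, $n_jD_j\xi_j$ is
$I+O(\sqrt{t/d_j})$, and $\norm{P_0\gamma_0}=\sqrt d+O(\sqrt t)$.
\item[(b)] $n_j^2\sum_{i\in I_j}(\zeta_{ji}^2+\gamma_{ji}^2+\xi_{ji}^2)\le\eta$.
\item[(c)] $\sum_{j=1}^\ell Y_j^*\le\sqrt{12\ell\eta t}$.
\end{enumerate}
Parts (a) and (b) follow from Bernstein's inequality, since the mean in (b) is
$O(\theta)$. For (c), condition on all the $\zeta_j$ and $\xi_j$. The $Y_j^*$ are
then independent. Each is a maximum of absolute partial sums of independent
centered gaussians, and the total variance $V_j$ is at most $\eta$ whenever (b)
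holds. If $V_j\le\eta$, L\'evy's inequality gives
$\P\{Y_j^*>z\}\le4e^{-z^2/(2\eta)}$, and so $\E\exp((Y_j^*)^2/(4\eta))\le5$.
Hence the probability that (b) holds and $\sum_j(Y_j^*)^2>12\eta t$ is at most
$5^\ell e^{-3t}\le e^{-t}$. Cauchy--Schwarz gives (c). The rest of the argument is
deterministic.

\paragraph{The first two passes.} By (a), $\norm{u_j}=1+O(\ell\eps)$, and
$\ip{\gamma_j}{u_j}$ and $\ip{\xi_j}{u_j}$ are $O(\sqrt t)$ for $j\ge1$. In
particular $f(y)=O(\sqrt t)$. By \eqref{eq:back},
$v_j=\alpha_j\gamma_j+\nu_ju_j$, where
\[
\alpha_\ell=1,\qquad\alpha_{j-1}=n_j\norm{b_j},\qquad
\nu_j=\frac{f(y)-\alpha_j\ip{\gamma_j}{u_j}}{\norm{u_j}^2}.
\]
If $j\ge1$ and $\alpha_j\le2$, then $\nu_j=O(\sqrt t)$, and (a) gives
$\alpha_{j-1}=\alpha_j+O(\eps)$. By backward induction
$\alpha_j=1+O(\ell\eps)$ for all $j$. Consequently
$\sqrt d/2\le\norm{v_0}\le2\sqrt d$, and
\begin{equation}\label{eq:b}
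\norm{b_j}\asymp\sqrt{d_j},\qquad|\ip{b_j}{\xi_j}|\le C\sqrt{td_j},\qquad
|b_{ji}|\le2(|\gamma_{ji}|+|\zeta_{ji}|).
\end{equation}

\paragraph{The third pass.} We prove by induction on $j$ that
\begin{equation}\label{eq:ind}
\norm{\Delta_j}\le\theta,\qquad|\ip{v_j}{\Delta_j}-\ip{v_0}{\Delta_0}|\le s/4 .
\end{equation}
This suffices, because $\ip{v_\ell}{\Delta_\ell}=f(y^\pm)-f(y)$ and
$\pm\ip{v_0}{\Delta_0}=\tau\norm{v_0}\in[s/2,2s]$.

The case $j=0$ is clear. Assume \eqref{eq:ind} up to $j-1$. Put
$A=\ip{\hat u_{j-1}}{\Delta_{j-1}}$ and $S=\norm{P_{j-1}\Delta_{j-1}}$, so that
$A^2+S^2=\norm{\Delta_{j-1}}^2\le\theta^2$. By \eqref{eq:third},
\[
W_j\Delta_{j-1}=n_j(A\zeta_j+S\xi_j)+Bb_j,\qquad
B=\frac{\ip{v_{j-1}}{\Delta_{j-1}}-f(y)A/\norm{u_{j-1}}-n_jS\ip{b_j}{\xi_j}}
{\norm{b_j}^2}.
\]
By \eqref{eq:thetat} and \eqref{eq:b}, $|B|\le Cs/d_j$. For large $M$ this gives
$|Bb_{ji}|\le n_j\theta(|\gamma_{ji}|+|\zeta_{ji}|)$. Let $R=\norm{u_{j-1}}+A$,
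which is close to $1$, and let $z^0=n_j(R\zeta_j+S\xi_j)$. The perturbed
preactivation is $z'=z^0+Bb_j$. Outside $I_j$, the coordinates of both $z'$ and
$z^0$ have the same signs as those of $\zeta_j$.

It follows that $\Delta_j$ is supported on $\{i:\zeta_{ji}>0\}\cup I_j$, and its
coordinates are bounded in absolute value by those of $W_j\Delta_{j-1}$. By (a)
and (b),
\[
\norm{\Delta_j}\le(1+C\eta)\norm{\Delta_{j-1}}+Cs/\sqrt m .
\]
The same holds at the earlier layers. As $\ell\eta$ is small,
$\norm{\Delta_j}\le2(\tau+C\ell s/\sqrt m)\le\theta$ for large $M$.

Next let $e=\sigma(z')-D_jz'$ and $e^0=\sigma(z^0)-D_jz^0$. Both vectors are
supported on $I_j$. Since $\Delta_j=D_jW_j\Delta_{j-1}+e$,
\[
\ip{v_j}{\Delta_j}-\ip{v_{j-1}}{\Delta_{j-1}}=\ip{v_j}e
=\nu_j\ip{u_j}e+\alpha_j\ip{\gamma_j}{e-e^0}+\alpha_j\ip{\gamma_j}{e^0}.
\]
We bound the three terms in turn.
\begin{itemize}
\item We have
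$|e_i|\le|(W_j\Delta_{j-1})_i|\le2n_j\theta(|\zeta_{ji}|+|\gamma_{ji}|+|\xi_{ji}|)$.
By (b), the first term is at most $C\sqrt t\,\theta\eta\le Cs\eta$ in absolute
value.
\item We have $|e_i-e_i^0|\le|Bb_{ji}|\le C(s/d_j)(|\gamma_{ji}|+|\zeta_{ji}|)$.
By (b), the second term is $O(s\eta)$.
\item We have $e_i^0=n_jR\,\sigma\bigl((S/R)\tilde\xi_{ji}-|\zeta_{ji}|\bigr)$.
So $\ip{\gamma_j}{e^0}=R\int_0^{S/R}Y_j(q)\,dq$, and the third term is at most
$2\theta Y_j^*$ in absolute value.
\end{itemize}
Summing over the layers up to $j$, and using (c) and \eqref{eq:thetat},
\[
|\ip{v_j}{\Delta_j}-\ip{v_0}{\Delta_0}|\le Cs\bigl(\ell\eta+\sqrt{\ell\eta}\bigr)
\le s/4 .
\]
This completes the induction. \qed

\section{Proof of Theorem~\ref{thm:radius}}\label{app:radius}

Let $T=V\cap\Sp^{d-1}$. For $s\le1$, a maximal $s$-separated subset of $T$ has
between $s^{1-k}$ and $(3/s)^k$ points. We fix a large absolute constant $H_0$,
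and choose $C_3$ after it.

\paragraph{Case 1: $H\le H_0$.} Here $r_*\sqrt d\asymp1+\sqrt{k\lambda}/\ell$,
and $r_*\asymp r$, where $r$ is as in Theorem~\ref{thm:main} with $\delta=0.01$.
If $r\le c_1$, that theorem gives the upper bound. Otherwise $r_*\ge c$. The same
theorem for a single point shows that $f$ takes both signs with probability
$0.99$, and then $\rad(V)\le1\le Cr_*$ by homogeneity.

For the lower bound, let $\mathcal X$ be a maximal $1/(4\ell)$-separated subset
of $T$, and fix $x_*\in\mathcal X$. Apply Lemma~\ref{lem:conc}(ii) with
$t=6d\lambda$ to all pairs from $\mathcal X$. The error is at most
$CC_3^{-1/2}\ell^{-2}$. So by Lemma~\ref{lem:kernel}(i), with probability $0.99$,
$\norm{h(x_*)}\ge1/2$ and $\norm{h(x)-h(x')}\asymp1/\ell$ for distinct
$x,x'\in\mathcal X$. Given this, we claim that with probability $0.99$ over $a$,
\begin{equation}\label{eq:bigvalue}
\max_{x\in\mathcal X}|f(x)|\ge c\,r_*\sqrt d .
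\end{equation}
Suppose first that $\sqrt{k\lambda}/\ell$ exceeds a large constant. Then $k\ge2$,
and $\log|\mathcal X|\ge k\lambda/2$ is large. By Sudakov's inequality,
$\max_x(f(x)-f(x_*))$ has mean at least $c\sqrt{k\lambda}/\ell$. It is
$C/\ell$-Lipschitz in $a$, so \eqref{eq:bigvalue} follows by concentration.
Otherwise $r_*\sqrt d\le C$, and it suffices that $|f(x_*)|\ge c$ with
probability $0.99$.

Now apply Lemma~\ref{lem:chain} to $f$ on each ball $\B(x,s)$, $x\in\mathcal X$,
with $p=4(1+H_0)d$, $A=2\sqrt p$ and $B=2$. Except with probability
$|\mathcal X|e^{-p}\le e^{3H_0d-p}\le0.01$, the function $f$ varies by at most
$Cs\sqrt d$ on every one of these balls. Take $s$ to be a small multiple of
$r_*$. Then $f$ has constant sign on the ball around the maximizer in
\eqref{eq:bigvalue}, and so $\rad(V)\ge cr_*$.

\paragraph{Case 2: $H>H_0$.} Since $H\le\lambda$, the depth is large,
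\eqref{eq:wide} holds, and $r_*\asymp H/(\ell\log H)$. Condition on
$W_1,\dots,W_\ell$ in the event $\mathcal E$. With probability $0.99$ we have
$|Z|\le6$, which is an arbitrarily small multiple of $\sqrt d/\ell$ when $C_3$ is
large. Put $\phi=\ell\psi$. By \eqref{eq:cov}, for unit $x,y$,
\begin{equation}\label{eq:phi}
\ip{\phi(x)}{\phi(y)}=\ell^2\Gamma(\ip xy)+O(\ell^{-0.4}).
\end{equation}
We use this together with Lemma~\ref{lem:kernel}(ii). In particular,
$\norm{\phi(x)}^2=v_0+O(\ell^{-0.4})$, where $v_0=\ell^2\Gamma(1)\asymp1$.

For an integer $C\le n\le\log^2\ell$, let
$\mathcal C_x=\Sp^{d-1}\cap\B(x,n/\ell)$. This cap contains $(cn)^{d-1}$ points
that are $1/\ell$-separated, and by \eqref{eq:phi} and Lemma~\ref{lem:kernel}(i)
their images under $\phi$ are $c$-separated. By \eqref{eq:holder} with
$s=1/\ell$, the set $\phi(\mathcal C_x)$ is covered by $(Cn/z^2)^d$ balls of
radius $z\le1$. The inequalities of Sudakov and Dudley give
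\begin{equation}\label{eq:cap}
w(\phi(\mathcal C_x))\asymp\sqrt{d\log n}.
\end{equation}

\emph{Upper bound.} Take $n=\lceil KH/\log H\rceil$, where the large absolute
constant $K$ is chosen before $H_0$. Then $C\le n\le\log^2\ell$ and
$n\log n\ge KH/2$. Fix $x_0\in T$ and orthonormal vectors
$e_1,\dots,e_n\in x_0^\perp$, and let $x_i$ be the direction of
$x_0+(4n/\ell)e_i$. The caps $\mathcal C_{x_i}$ lie in $\B(x_0,5n/\ell)$, and
their mutual distances are at least $n/\ell$. By \eqref{eq:phi}, the sets
$\phi(\mathcal C_{x_i})$ satisfy the hypothesis of Lemma~\ref{lem:sum} with $N=n$
and $L=O(1)$, and so do their negatives. Take $z=cn\sqrt{d\log n}$ in that lemma
and use \eqref{eq:cap}. Except with probability $4e^{-cdn\log n}$, the field $G$
takes a value above $c\sqrt d/\ell$ and a value below $-c\sqrt d/\ell$ on the
union of these caps.

For large $K$, we can take a union bound over the at most $e^{2Hd}$ points $x_0$
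of a $1/\ell$-net of $T$. Since $|Z|\le6$, the function $f$ then takes both signs
within distance $6n/\ell$ of every point of $T$. Thus $\rad(V)\le Cr_*$.

\emph{Lower bound.} Take $n=\lfloor c_3H/\log H\rfloor$, where the small absolute
constant $c_3$ is chosen before $H_0$. Let $\mathcal X$ be a maximal
$\ell^{-1/2}$-separated subset of $T$. Since $k=Hd/\lambda\ge2$, we have
$\log|\mathcal X|\ge\frac12(k-1)\log\ell\ge Hd/8$.

For $x\in\mathcal X$, choose orthonormal $e_1,\dots,e_n\in x^\perp$, and let
$\bar\phi_x$ be the average of $\phi$ over the directions of the vectors
$x+(n/\ell)e_i$. These directions lie in $\mathcal C_x$ and are
$n/\ell$-separated. By \eqref{eq:phi} and Lemma~\ref{lem:kernel}(ii),
\[
\norm{\bar\phi_x}^2\le C/n,\qquad
\ip{\phi(y)}{\bar\phi_x}\ge c/n\quad\text{for all }y\in\mathcal C_x .
\]
Expanding the square, we find an absolute constant $\beta>0$ and a number
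$b\asymp1/n$ such that
\[
\norm{\phi(y)-\beta\bar\phi_x}^2\le v_0-2b
\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal C_x .
\]
We compare two centered gaussian processes, indexed by $x\in\mathcal X$ and
$y\in\mathcal C_x$:
\[
U_{x,y}=\ip a{\phi(y)}=\ell G(y),\qquad
U'_{x,y}=\ip{a_x}{\phi(y)-\beta\bar\phi_x}+\sqrt b\,g_x .
\]
Here the vectors $a_x$ and scalars $g_x$ are independent standard gaussians. For
a common $x$, the two processes have increments of equal variance. For $x\ne x'$,
the caps are at least $\ell^{-1/2}/2$ apart, so \eqref{eq:phi} gives
\[
\E(U_{x,y}-U_{x',y'})^2\ge2v_0-C\ell^{-0.4}\ge2v_0-2b
\ge\E(U'_{x,y}-U'_{x',y'})^2 .
\]
Apply Gordon's inequality, and bound the minimum for $U'$ by its value at the
point $x$ that minimizes $g_x$. By \eqref{eq:cap},
\[
\E\min_x\max_yU_{x,y}\le\E\min_x\max_yU'_{x,y}
\le-c\sqrt{dH/n}+C\sqrt{d\log n}\le-\sqrt d .
\]
The last step holds for small $c_3$, because $H/n\ge c_3^{-1}\log H$ and
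$n\le H$. The quantity $\min_x\max_yU_{x,y}$ is $C$-Lipschitz in $a$. So with
probability $0.99$ there is an $x\in\mathcal X$ such that
$G\le-\sqrt d/(2\ell)$ on all of $\mathcal C_x$. Since $|Z|\le6$, we get $f<0$ on
$\mathcal C_x$, and by homogeneity on $\B(x,n/(2\ell))$. Thus
$\rad(V)\ge n/(2\ell)\ge cr_*$.

In each case the failure probabilities add up to less than $0.1$. \qed

\section{Miscellaneous Results}\label{app:misc}

The following facts are standard; see~\cite{LT91,Ver18}.

\begin{theorem}
Let $a$ be a standard gaussian vector.
\begin{enumerate}
\item (Concentration.) If $F$ is $L$-Lipschitz, then
$\P\{F(a)-\E F(a)\ge z\}\le e^{-z^2/(2L^2)}$.
\item (Sudakov and Dudley.) If a compact set $A$ contains $n$ points that are
$z$-separated, then $w(A)\ge cz\sqrt{\log n}$. If $A$ is covered by $n(z)$ balls
of radius $z$ for each $z$, then
$w(A)\le C\int_0^{\operatorname{diam}A}\sqrt{\log n(z)}\,dz$.
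\item (Anderson.) For every linear map $P$, vector $x$ and $z>0$,
$\P\{\norm{x+Pa}\le z\}\le\P\{\norm{Pa}\le z\}$.
\item (Bernstein.) Let $U$ be an average of $n$ independent variables of
subexponential norm $O(1)$. Then $\E e^{t(U-\E U)}\le e^{Ct^2/n}$ for
$|t|\le cn$, and $\P\{|U-\E U|>C\sqrt{t/n}\}\le2e^{-t}$ for $0<t\le n$.
\item (L\'evy.) The partial sums $S_i$ of independent symmetric variables satisfy
$\P\{\max_{i\le n}|S_i|>z\}\le2\,\P\{|S_n|>z\}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Gordon~\cite{Gor85}]
Let $(U_{ij})$ and $(U'_{ij})$ be finite centered gaussian arrays such that
\begin{align*}
\E(U_{ij}-U_{ij'})^2&\le\E(U'_{ij}-U'_{ij'})^2&&\text{for all }i,j,j',\\
\E(U_{ij}-U_{i'j'})^2&\ge\E(U'_{ij}-U'_{i'j'})^2&&\text{for all }i\ne i'
\text{ and all }j,j'.
\end{align*}
Then $\E\min_i\max_jU_{ij}\le\E\min_i\max_jU'_{ij}$.
\end{theorem}

By approximation, the same holds for continuous processes in which $j$ ranges
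over a compact set. We finish with a form of Kolmogorov's chaining bound.

\begin{lemma}\label{lem:chain}
Let $F$ be a continuous random map from $S\subseteq\R^d$ to a euclidean space,
with $\norm{F(x)-F(y)}_{L^p}\le A\norm{x-y}$ for some $p\ge1$. Suppose that, for
every $n\ge0$, the set $S$ contains a $2^{-n}s$-net of size at most
$(B2^{n/4})^p$. Then
\[
\Bigl\lVert\sup_{x,y\in S,\ \norm{x-y}\le s}\norm{F(x)-F(y)}\Bigr\rVert_{L^p}
\le CAB^2s .
\]
\end{lemma}

\begin{proof}
Approximate $x$ and $y$ by their nearest points in the successive nets, and
telescope. The link at level $0$ joins the two coarsest approximations. A link at
level $n\ge1$ joins points of nets $n-1$ and $n$. At level $n$ there are at most
$(B^22^{n/2})^p$ possible links, each of length at most $3\cdot2^{-n}s$. So the
largest increment of $F$ along such a link has $L^p$ norm at most
$3AB^22^{-n/2}s$. Summing over $n$ proves the lemma.
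\end{proof}

\end{document}
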